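# LINNIK ZONES AND CRAMÉR'S EXPANSION FOR U-STATISTICS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a non-degenerate $U$-statistic of i.i.d. observations with a fixed integrable kernel of any degree, and let $0<\alpha\le 1/2$. We show that Cramér's expansion of both tails, with relative error $O((1+x)/\sqrt n)$, holds in a zone $0\le x\le cn^{\alpha}$ if and only if a crude exponential bound holds at the edge of such a zone. For degree two this yields an explicit necessary and sufficient condition on the kernel. For every degree it yields sufficient conditions on the tails of the Hoeffding projections, with best possible exponents.

*Key words and phrases:* Cramér series, large deviations, Linnik zone, moment inequality, non-uniform Berry-Esséen bound, $U$-statistic.

## 1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent observations with a common law $F$ on a measurable space. Fix a symmetric real kernel $h$ of degree $m\ge2$ with $E|h|<\infty$ and $Eh=0$, and put

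$$U_n=U_n(h)=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}h(X_{i_1},\ldots,X_{i_m}).\tag{1}$$

The Hoeffding projections $h_k(x_1,\ldots,x_k)=\int h\,d(\delta_{x_1}-F)\cdots d(\delta_{x_k}-F)\,dF^{m-k}$ are canonical, that is, they integrate to zero in each argument, and

$$U_n=\sum_{k=1}^m\binom mk U_n(h_k).\tag{2}$$

We write $g=h_1$, suppose always that $0<\sigma_g^2=Eg^2(X_1)<\infty$, and study $T_n=\sqrt n\,U_n/(m\sigma_g)$.

For sums, which correspond to $m=1$, it is known how far into the tails the normal approximation extends. If $Ee^{a|g|}<\infty$ for some $a>0$, the theorem of Cramér (1938), in the form given by Petrov (1975, Chapter VIII), states that

$$\frac{P(\pm T_n>x)}{1-\Phi(x)}=\exp\Big\{\pm\frac{x^3}{\sqrt n}\,\lambda\Big(\pm\frac{x}{\sqrt n}\Big)\Big\}\Big\{1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big\}\tag{3}$$

for $0\le x=o(\sqrt n)$, where $\lambda$ is a power series. The work begun by Linnik (1961) showed that a zone of order $n^\alpha$ is governed by the condition

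$$E\exp\big\{a|g(X_1)|^{4\alpha/(1+2\alpha)}\big\}<\infty\quad\text{for some }a>0,\tag{4}$$

which is necessary as well as sufficient. See Ibragimov and Linnik (1971).

For $U$-statistics the absolute error is well understood. When $m=2$, Friedrich (1989) obtained the rate $n^{-1/2}$ from $E|g|^3<\infty$ and $E|h|^{5/3}<\infty$, and Bentkus, Götze and Zitikis (1994) proved that these exponents are optimal. Jing, Liu, Wang and Zhou (2026) give recent refinements. Wang (2002) established, for $m=2$ and $E|h|^p<\infty$ with $p\ge3$, the non-uniform bound

$$|P(T_n\le x)-\Phi(x)|\le A\,n^{-1/2}(1+|x|)^{-p},\tag{5}$$

with an explicit dependence of $A$ on the moments. See also Chen and Shao (2007). The weight of $E|h|^p$ in Wang's constant is much smaller than that of $E|g|^p$. Thus the kernel seems to matter less than its linear part in the tails too. However, (5) controls the relative error only for $x=O(\sqrt{\log n})$.

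Zones of power size were obtained by Malevich and Abdalimov (1979), Vandemaele and Veraverbeke (1982) and Aleshkyavichene (1990) under growth conditions on the moments of $h$. The closest results to ours are those of Keener, Robinson and Weber (1998) and Borovskikh and Weber (2003). They use a nonlinear exponential change of measure, and the latter authors derive Cramér's series under exponential moment conditions on the kernel. Studentized statistics, which behave differently, are treated by Lai, Shao and Wang (2011) and Shao and Zhou (2016). These papers give sufficient conditions. As far as we know, the counterpart of Linnik's theorem has been missing: which kernels admit a given zone? We give a criterion for every degree and make it explicit for degree two.

We first define the Cramér series. Multiplying $h$ by a positive constant does not change $T_n$, so from now on $m\sigma_g=1$ and $T_n=\sqrt nU_n$. Suppose for the moment that $h$ has moments of all orders. For $q\in L^2(F)$ let

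$$\theta(q)=\int h\prod_{j=1}^mq(x_j)\,dF^m,\qquad G(q)(x)=m\int h(x,x_2,\ldots,x_m)\prod_{j=2}^mq(x_j)\,dF^{m-1}.\tag{6}$$

The equation

$$q_\tau=e^{\tau G(q_\tau)}/Z(\tau),\qquad Z(\tau)=Ee^{\tau G(q_\tau)},\tag{7}$$

is the Lagrange equation for minimizing $Eq\log q$ over densities with a given value of $\theta(q)$. The coefficient of $\tau^j$ on its right side involves only lower coefficients of $q_\tau$. Hence (7) has a unique formal solution $q_\tau=1+\sum_{j\ge1}q_j\tau^j$. The $q_j$ are centered and have moments of all orders. The formal series

$$y(\tau)=\theta(q_\tau)=\tau+\cdots,\qquad H(\tau)=Eq_\tau\log q_\tau=m\tau y(\tau)-\log Z(\tau)$$

satisfy $H'=\tau y'$. Eliminating $\tau$, we define $\lambda$ by

$$H=\tfrac12y^2-y^3\lambda(y),\qquad \lambda(y)=\sum_{j\ge0}\lambda_jy^j.\tag{8}$$

For example, $6\sigma_g^3\lambda_0=Eg^3(X_1)+3(m-1)Eg(X_1)g(X_2)h_2(X_1,X_2)$.

For $0<\alpha\le1/2$ put

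$$\beta=(1-2\alpha)/(2\alpha).$$

If $\alpha<1/2$, let $\lambda^{[\alpha]}(y)=\sum_{j<J}\lambda_jy^j$ with $J=\lceil2/\beta\rceil$. If $\alpha=1/2$, let $\lambda^{[\alpha]}=\lambda$.

**Theorem 1.1.** *Let $0<\alpha\le1/2$. The following statements are equivalent.*

(i) *The kernel has moments of all orders, the series $\lambda$ converges near zero if $\alpha=1/2$, and there is $c>0$ such that (3), with $\lambda^{[\alpha]}$ in place of $\lambda$, holds for both signs uniformly in $0\le x\le cn^\alpha$ as $n\to\infty$.*

(ii) *$x_n^{-2}\log P(|T_n|>x_n)\to-1/2$ whenever $x_n\to\infty$ and $x_n=o(n^\alpha)$.*

(iii) *There are $a,A>0$ such that, for all $n\ge m$,*

$$P(|T_n|>An^\alpha)\le A\exp(-an^{2\alpha}).\tag{9}$$

So any exponential inequality of the form (9), however poor its constants, implies exact tail asymptotics. The error term in (i) cannot be improved in general, as lattice sums show. For $\alpha\le1/6$ the series may be dropped, and we obtain a version of (5) with a Gaussian weight.

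**Corollary 1.1.** *Let $0<\alpha\le1/6$. Then (i)–(iii) hold if and only if $P(\pm T_n>x_n)/(1-\Phi(x_n))\to1$ for both signs and all sequences $0\le x_n=o(n^\alpha)$. They are also equivalent to the existence of $c,A>0$ such that, for all large $n$,*

$$|P(T_n\le x)-\Phi(x)|\le An^{-1/2}(1+x^2)e^{-x^2/2},\qquad|x|\le cn^\alpha.\tag{10}$$

We next turn to conditions on the kernel. For a function $f$ of $k$ variables, the mixed norm $\|f\|_{s_1,\ldots,s_k}$ is formed by taking the $L^{s_k}(F)$ norm in $x_k$, then the $L^{s_{k-1}}(F)$ norm in $x_{k-1}$, and so on. For example, $\|f\|_{p,s}^p=E[\{E(|f(X_1,X_2)|^s\mid X_1)\}^{p/s}]$.

**Theorem 1.2.** *Let $0<\alpha\le1/2$. Statements (i)–(iii) hold if there is $A$ such that, for $k=1,\ldots,m$,*

$$\|h_k\|_{s_1,\ldots,s_k}\le A\,s_1\cdots s_k\;s_1^{\beta(k-1/2-1/s_1-\cdots-1/s_k)}\quad\text{for all integers }s_1\ge\cdots\ge s_k\ge2.\tag{11}$$

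*Conversely, (i)–(iii) imply (11) for $k=1$ and $k=2$. In particular, when $m=2$, statements (i)–(iii) hold if and only if (4) holds and, for some $A$,*

$$\|h\|_{p,s}\le A\,s\,p^{1+\beta(3/2-1/s)}\quad\text{for all integers }2\le s\le p.\tag{12}$$

For $m=2$, then, Cramér's theorem holds in the whole range $0\le x\le c\sqrt n$ exactly when

$$\|h\|_{p,s}\le A\,p\,s,\qquad 2\le s\le p.$$

This is strictly weaker than Cramér's condition on $h$. The kernel $h(x,y)=x+y+xy$ with centered exponential observations satisfies it, although $Ee^{a|h|}=\infty$ for every $a>0$. For $m\ge3$ we do not claim that (11) is necessary when $k\ge3$. The optimal conditions on the tails of the projections can nevertheless be found for every degree.

**Theorem 1.3.** *Let $0<\alpha\le1/2$ and $\gamma_k=4\alpha/\{4\alpha+k(1-2\alpha)\}$. Statements (i)–(iii) hold if, for some $a>0$,*

$$E\exp\{a|h_k(X_1,\ldots,X_k)|^{\gamma_k}\}<\infty,\qquad k=1,\ldots,m.\tag{13}$$

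*Each condition is optimal in the following sense. Let $1\le k\le m$, and let $Y_1,Y_2,\ldots$ be i.i.d. symmetric variables of finite variance with $E\exp\{a|Y_1|^{\gamma_k}\}=\infty$ for all $a>0$. Then (i)–(iii) fail for some non-degenerate $U$-statistic of degree $m$ such that $|h_k(X_1,\ldots,X_k)|$ is at most a constant multiple of $|Y_1|+\cdots+|Y_k|$ and all other projections are bounded.*

In the classical zone $o(n^{1/6})$ we have $\gamma_k=1/(k+1)$. For $m=2$ it therefore suffices that $E\exp(a|g|^{1/2})$ and $E\exp(a|h|^{1/3})$ be finite. The pair $(1/2,1/3)$ is the analogue for relative errors of Friedrich's pair $(3,5/3)$.

The proofs occupy Section 2. The change of measure (7) follows the idea of Keener, Robinson and Weber (1998). The main new step is Lemma 2.2. It bounds the nonlinear part of $U_n$ under the new measure by passing to a smaller sample, on which the two measures are comparable. Theorem 1.2 also needs a moment inequality with the exact dependence on the order of the moment in the cases relevant here (Lemma 2.5).

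Below, $a$ and $A$, with or without subscripts, are positive constants whose values may change from line to line. They may depend on $h$, $F$, $m$ and $\alpha$ unless we say otherwise, but never on $n$, $x$ or $p$. The integer part of $u$ is $[u]$.

## 2. Proofs of Main Results

Let $(X_i^j)_{i\ge1}$, $1\le j\le m$, be independent copies of the sample. For a symmetric function $f$ of $k\le m$ variables put

$$V_n(f)=n^{-k}\sum_{i_1,\ldots,i_k=1}^nf(X^1_{i_1},\ldots,X^k_{i_k}).$$

For any law of the observations and any $p\ge1$,

$$\|U_n(f)\|_p\le\|V_{[n/m]}(f)\|_p,\qquad\|V_n(h_k)\|_p\le2^k\|V_n(h)\|_p.\tag{14}$$

Indeed, $U_n(f)$ is the average, over all permutations of the sample, of $V_{[n/m]}(f)$ computed from $k$ disjoint blocks. Also $V_n(h_k)=\prod_{j\le k}(I-E_j)\prod_{j>k}E_j\,V_n(h)$, where $E_j$ integrates out the $j$th sample.

We use two estimates of Latała (1997, Corollary 2) for i.i.d. real variables $\zeta_i$. Both have absolute constants. If $E\zeta_1=0$ and $2\le p\le n$, then

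$$\|\zeta_1+\cdots+\zeta_n\|_p\asymp\sup_{2\le s\le p}\frac ps\Big(\frac np\Big)^{1/s}\|\zeta_1\|_s.\tag{15}$$

(The centered case follows from the symmetric one by symmetrization.) If $\zeta_1\ge0$ and $1\le K\le p$, then

$$\|\zeta_1+\cdots+\zeta_K\|_p\le A\sup_{p/K\le r\le p}\frac pr\|\zeta_1\|_r.\tag{16}$$

By (15), if $2\le p\le n'\le n$, the $L^p$ norm of a centered sum of $n$ terms is at most $A(n/n')^{1/2}$ times that of $n'$ terms. Apply this to each of the $k$ samples in turn, conditionally on the others. For canonical $f$ we get

$$\|V_n(f)\|_p\le A^k(n'/n)^{k/2}\|V_{n'}(f)\|_p,\qquad2\le p\le n'\le n,\tag{17}$$

with $A$ absolute.

For integers $p\ge2$ let $N_p=\lceil p^\beta\rceil$ and $n_p=pN_p$. Then $p^{1+\beta}\le n_p\le2p^{1+\beta}$, and $1+\beta=1/(2\alpha)$. All three theorems are proved through the condition

$$\|V_{n_p}(h)\|_p\le Ap^{-\beta/2}\quad\text{for all integers }p\ge2.\tag{18}$$

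**Proof of Theorem 1.1.** We show that (i) ⇒ (ii) ⇒ (iii) ⇒ (18) ⇒ (i). The first implication is immediate.

Assume (ii). Suppose that for some integer $j$ we have $P(|T_n|>n^\alpha/j)\le\exp\{-n^{2\alpha}/(4j^2)\}$ for all large $n$. Then (iii) holds. If there is no such $j$, choose $\ell_1<\ell_2<\cdots$ such that $\ell_j^\alpha\ge j^2$ and the $j$th inequality fails at $n=\ell_j$. Put $x_n=\ell_j^\alpha/j$ for $n=\ell_j$, and $x_n=n^{\alpha/2}$ for all other $n$. This sequence contradicts (ii).

Assume (iii). We use polarization, as in Giné and Zinn (1994). For a set $B$ of indices let $S(B)$ be the sum of $h$ over all $m$-subsets of $B$. If $B_1,\ldots,B_m$ are disjoint sets of size $n$, inclusion-exclusion shows that

$$\sum_{I\subset\{1,\ldots,m\}}(-1)^{m-|I|}S\Big(\bigcup_{j\in I}B_j\Big)$$

has the law of $W_n=n^mV_n(h)$. With $\kappa=m-1/2+\alpha$, (9) therefore gives $P(|W_n|>An^\kappa)\le A\exp(-an^{2\alpha})$ for all $n\ge1$.

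Montgomery-Smith (1993) proved that partial sums of i.i.d. variables satisfy $P(|S_n|>10u)\le3P(|S_{n'}|>u)$ for $n\le n'$. Applying this to each sample in turn, with $n'=jn$, we obtain

$$P\big(|W_n|>A(jn)^\kappa\big)\le A\exp(-aj^{2\alpha}n^{2\alpha}),\qquad j=1,2,\ldots.$$

For $n=n_p$ we have $n^{2\alpha}\ge p$, and hence

$$\|W_n\|_p\le An^\kappa\Big\{1+\sum_{j\ge1}(j+1)^\kappa\exp(-aj^{2\alpha})\Big\}\le A_1n^\kappa.$$

Since $n_p^{\alpha-1/2}\le p^{-\beta/2}$, this proves (18).

It remains to derive (i) from (18). Conditioning on the first member of each sample gives $\|h_k\|_p\le n^k\|V_n(h_k)\|_p$. So by (14) and (18), $h$ has moments of all orders. We need three lemmas. Write $G(f_2,\ldots,f_m)$ for the multilinear form obtained from (6) by replacing $q(x_j)$ with $f_j(x_j)$.

**Lemma 2.1.** *Assume (18). For all integers $p\ge2$ and all complex $f_2,\ldots,f_m\in L^2(F)$,*

$$\|G(f_2,\ldots,f_m)\|_p\le Ap^{1+\beta/2}\prod_{j=2}^m\big(|Ef_j|+p^{\beta/2}\|f_j-Ef_j\|_2\big).\tag{19}$$

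*If $\alpha=1/2$, the series $q_\tau$ converges in $L^2(F)$ for small $|\tau|$ and solves (7), and the series $Z$, $y$, $H$ and $\lambda$ converge near zero.*

**Proof.** Suppose first that each $f_j$ is a probability density with $\|f_j-1\|_2\le p^{-\beta/2}$. Let $n=n_p$, $G=G(f_2,\ldots,f_m)$ and $\Pi=\prod_{j\ge2}\prod_{i\le n}f_j(X_i^j)$. Then $E\Pi=1$ and $E\Pi^2\le(1+p^{-\beta})^{mn}\le e^{2mp}$. By interpolation, $\|\Pi\|_{p/(p-1)}\le\|\Pi\|_2^{2/p}\le e^{2m}$. Now

$$\frac1n\sum_{i\le n}G(X_i^1)=m\,E\big(V_n(h)\Pi\mid X_1^1,\ldots,X_n^1\big).$$

By Hölder's inequality and (18), the $L^p$ norm of this average is at most $Ap^{-\beta/2}$. Therefore $|EG|\le Ap^{-\beta/2}$ and

$$\|G-EG\|_p\le\Big\|\sum_{i\le n}\{G(X_i^1)-EG\}\Big\|_p\le An_pp^{-\beta/2}\le A_1p^{1+\beta/2}.$$

This is (19) for such densities.

For a general $f$, split $f-Ef$ into the positive and negative parts of its real and imaginary parts. If $u\ge0$ and $\|u\|_2=p^{-\beta/2}$, then $u=(1+Eu)\tilde u-1$, where $\tilde u=(1+u)/(1+Eu)$ is a density of the kind just treated. So $f$ is a linear combination of such densities. The moduli of the coefficients sum to at most $|Ef|+12p^{\beta/2}\|f-Ef\|_2$. Multilinearity gives (19).

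If $\alpha=1/2$, then $\beta=0$, and (19) gives $\|G(q)^j\|_2\le(Aj)^j$ for $\|q\|_2\le2$. Thus $\sum_j\tau^jG(q)^j/j!$ is a series of continuous polynomials in $(\tau,q)$ that converges uniformly in $L^2$ near $(0,1)$. The map $(\tau,q)\mapsto e^{\tau G(q)}/Ee^{\tau G(q)}$ is therefore holomorphic there, and it equals $1$ when $\tau=0$. The implicit function theorem gives a holomorphic solution of (7). Its Taylor series must be the formal solution, and the remaining assertions follow. ∎

**Lemma 2.2.** *Assume (18). Let $Q$ be a probability measure with density $q$ with respect to $F$, and let $h_k^Q$ be the Hoeffding projections of $h$ under $Q$. If $p\ge2$ is an integer with $\|q-1\|_2^2\le(2p)^{-\beta}$ and $n_{2p}\le[n/m]$, then*

$$\|U_n(h_k^Q)\|_{L^p(Q)}\le Ap^{1+\beta/2}/n,\qquad2\le k\le m.$$

*Here $L^p(Q)$ refers to observations with law $Q$, and $A$ does not depend on $Q$.*

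**Proof.** Put $n'=n_{2p}$. Then $(Eq^2)^{n'}\le e^{4p}$. By the Cauchy-Schwarz inequality and (18),

$$\|V_{n'}(h)\|_{L^p(Q)}\le e^{2m}\|V_{n'}(h)\|_{2p}\le Ap^{-\beta/2}.$$

Now apply (14) and (17) under $Q$. Since $k\ge2$,

$$\|U_n(h_k^Q)\|_{L^p(Q)}\le A\frac{n'}{n}\|V_{n'}(h_k^Q)\|_{L^p(Q)}\le A_1\frac{p^{1+\beta}}{n}\,p^{-\beta/2}.\qquad∎$$

The next lemma is the randomized concentration inequality of Chen and Shao (2007) with an exponential weight, and we follow their argument. Inequalities of this kind were applied after a change of measure by Shao and Zhou (2016).

**Lemma 2.3.** *Let $X_1,\ldots,X_n$ be independent, let $\xi_i$ be a centered function of $X_i$, and let $L=\sum\xi_i$. Suppose that $1/2\le EL^2\le2$ and $\delta=\sum E|\xi_i|^3<\infty$. Let $D\ge0$ be a function of the sample, and let $D_i$ be its value when $X_i$ is replaced by an independent copy. If $t\ge0$ and $Ee^{8tD}\le2$, then, with $A$ absolute,*

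$$Ee^{tD}I\{|L|\le D\}\le A(1+t\delta)\Big\{\delta+\|D\|_4+\sum_i\|\xi_i\|_2\|D-D_i\|_4\Big\}.\tag{20}$$

**Proof.** Let $\Gamma=\sum|\xi_i|\min(\delta,|\xi_i|)$. Since $\min(\delta,u)\ge u-u^2/(4\delta)$, we have $E\Gamma\ge1/4$. Also $\operatorname{Var}\Gamma\le2\delta^2$. For $d\ge0$ put

$$f_d(z)=e^{td}\max\{-d-\delta,\min(z,d+\delta)\}.$$

This function is non-decreasing and has slope $e^{td}$ on $|z|\le d+\delta$. Hence

$$\sum_i\xi_i\{f_D(L)-f_D(L-\xi_i)\}\ge e^{tD}I\{|L|\le D\}\,\Gamma.$$

Independence gives $E\xi_if_{D_i}(L-\xi_i)=0$. Taking expectations, we find

$$\tfrac14Ee^{tD}I\{|L|\le D\}\le Ee^{tD}|\Gamma-E\Gamma|+E|Lf_D(L)|+\sum_iE|\xi_i|\,|f_D(L-\xi_i)-f_{D_i}(L-\xi_i)|.$$

The first term on the right is at most $A\delta$. The second is at most $\|L\|_2\|e^{tD}\|_4\|D+\delta\|_4$. For the third, use

$$|f_d(z)-f_{d'}(z)|\le(1+t\delta)\,|d-d'|\,e^{2t\max(d,d')}$$

and Hölder's inequality with exponents $2,4,4$. ∎

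We can now prove (i). Replacing $h$ by $-h$ preserves (18) and turns $\lambda(y)$ into $-\lambda(-y)$, so it is enough to treat the upper tail. Put

$$b=n^{2\alpha},\qquad\rho=n^{\alpha-1/2}=b^{-\beta/2},\qquad y=x/\sqrt n,$$

where $0\le x\le cn^\alpha$, so that $y\le c\rho$. We take $c$ small and then $n$ large. The constants $a$ and $A$ below do not depend on $c$.

*Step 1: the change of measure.* If $\alpha<1/2$, fix an integer $\ell\ge J+2$ with $(\ell+1)(1/2-\alpha)\ge3$. Let $q^*$ and $Z^*$ be the partial sums of $q_\tau$ and $Z(\tau)$ up to order $\tau^\ell$. If $\alpha=1/2$, let them be the full sums. In both cases $\theta(q^*)=\tau+O(\tau^2)$ is continuous in $\tau$. So we can choose $\tau$ such that

$$\theta(q^*)=y,\qquad\tau=y+O(y^2),\qquad0\le\tau\le2c\rho.$$

Then $Eq^*=1$ and $\|q^*-1\|_2\le A\tau\le\rho/2$. By Lemma 2.1, the function $G^*=G(q^*)$ satisfies

$$\|G^*\|_p\le Ap^{1+\beta/2}\le Ap/\rho\tag{21}$$

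for integers $2\le p\le b$, and for all integers $p\ge2$ if $\alpha=1/2$.

Let $\psi=G^*I\{|G^*|\le b/\rho\}$. Since $|\rho\psi|\le b$, (21) gives $\|\rho\psi\|_p\le Ap$ for all $p\ge1$. Expand the exponential, and apply Markov's inequality to (21) with $p$ a small multiple of $b$. This yields

$$Ee^{8\tau|\psi|}\le2,\qquad P\big(\psi(X_1)\ne G^*(X_1)\big)\le e^{-ab}.\tag{22}$$

In particular, $\|\psi-G^*\|_j=O(n^{-3})$ for each fixed $j$.

We claim that

$$\|e^{\tau\psi}-Z^*q^*\|_2=O(n^{-3}).\tag{23}$$

If $\alpha<1/2$, then $\tau^{\ell+1}\le n^{-3}$. By Taylor's formula, (21) and (22), $e^{\tau\psi}$ differs from $\sum_{j\le\ell}(\tau G^*)^j/j!$ by $O(n^{-3})$ in $L^2$. The last sum is a polynomial in $\tau$ with fixed coefficients in $L^2$. By (7) it agrees with $Z^*q^*$ up to order $\tau^\ell$, and (23) follows. If $\alpha=1/2$, then $Z^*q^*=e^{\tau G^*}$ and $Ee^{8\tau|G^*|}\le2$. In that case (23) follows from $|e^{\tau\psi}-e^{\tau G^*}|\le\tau|\psi-G^*|e^{\tau|G^*|}$.

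Let $Q$ have density $q=e^{\tau\psi}/Ee^{\tau\psi}$ with respect to $F$. We also write $Q$ for the law of an i.i.d. sample from $Q$. By (23), $Ee^{\tau\psi}=Z^*+O(n^{-3})$. Since $Eq^*G^*=my$, it follows that

$$\|q-q^*\|_2+|\theta(q)-y|+|E_Q\psi-my|=O(n^{-3}),\qquad\|q-1\|_2\le\rho.\tag{24}$$

Put

$$t=\tau\sqrt n\le2cn^\alpha,\qquad L=n^{-1/2}\sum_{i\le n}\{\psi(X_i)-E_Q\psi\},\qquad H_n=\tau E_Q\psi-\log Ee^{\tau\psi}.$$

The likelihood ratio of the sample is $dP/dQ=\exp(-nH_n-tL)$.

By (24), $H_n=m\tau y-\log Z^*+O(n^{-3})$. By (8), this equals $y^2/2-y^3\lambda^{[\alpha]}(y)+O(n^{-3})$, with an additional error $O(y^{J+3})$ when $\alpha<1/2$. The choice of $J$ gives $ny^{J+3}\le yn\rho^{J+2}\le y$. Hence

$$e^{-nH_n}=\exp\Big\{-\frac{x^2}2+\frac{x^3}{\sqrt n}\lambda^{[\alpha]}\Big(\frac x{\sqrt n}\Big)\Big\}\Big\{1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big\}.\tag{25}$$

*Step 2: the nonlinear remainder.* We use the Hoeffding decomposition under $Q$, in which $mh_1^Q=G(q)-m\theta(q)$. On the event that $\psi(X_i)=G^*(X_i)$ for all $i\le n$, we have $T_n=x+L+R$, where

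$$R=d_n+\frac1{\sqrt n}\sum_{i\le n}\eta(X_i)+\sqrt n\sum_{k=2}^m\binom mkU_n(h_k^Q),\tag{26}$$

$\eta=G(q)-G^*$, and $d_n=\sqrt n\{\theta(q)-y+E_Q\psi-m\theta(q)\}=O(n^{-5/2})$.

Telescoping in (19), and using (24) and $b^{1+\beta}=n$, we get $\|\eta\|_p\le Ap^{1+\beta}n^{-3}\le An^{-2}$ for integers $2\le p\le b$. Moreover $\|\eta\|_{L^p(Q)}\le A\|\eta\|_{2p}$. By (24), the hypotheses of Lemma 2.2 hold for $2\le p\le a_1b$, where $a_1\le1/2$ is a small constant. Therefore

$$\|R\|_{L^p(Q)}\le Ap^{1+\beta/2}n^{-1/2}\le Ap\,n^{-\alpha},\qquad2\le p\le a_1b.\tag{27}$$

Let $D=\min(|R|,n^\alpha)$. By (27), $\|D\|_{L^p(Q)}\le Apn^{-\alpha}$ for all $p\ge1$. Thus $E_Qe^{8tD}\le2$ when $c$ is small. Inequality (27) also gives $\|D\|_{L^4(Q)}\le An^{-1/2}$ and, by Markov's inequality, $Q(|R|>n^\alpha)\le e^{-ab}$.

For $k\ge2$, the terms of $\sqrt nU_n(h_k^Q)$ that involve $X_i$ add up to $kn^{-1/2}$ times a $U$-statistic in the other observations. Its kernel $h_k^Q(X_i,\cdot)$ is canonical. Apply (14) and (17) with $p=n'=4$, conditionally on $X_i$. The $L^4(Q)$ norm of this $U$-statistic is then at most $An^{-1/2}\|h\|_{L^4(Q)}\le A_1n^{-1/2}\|h\|_8$. Together with the bound for $\eta$, this shows that $\|D-D_i\|_{L^4(Q)}\le A/n$.

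*Step 3: the tail probability.* By (22) and (26),

$$|P(T_n>x)-P(L>0)|\le P(|L|\le D)+P(|R|>n^\alpha)+ne^{-ab}.\tag{28}$$

We have $E(1/q)=E\cosh\{\tau(\psi(X_1)-\psi(X_2))\}\le1+A\tau^2$. The Cauchy-Schwarz inequality therefore gives

$$P(|R|>n^\alpha)\le e^{At^2}Q(|R|>n^\alpha)^{1/2}.$$

Both $t^2$ and $nH_n$ are at most $Ac^2b+A$. So for small $c$ the last two terms of (28) are $O(n^{-1/2}e^{-nH_n})$.

Next, $\|\psi-mg\|_4$ and $\|q-1\|_2$ are $O(\tau+n^{-3})$. Hence

$$v^2:=E_QL^2=1+O(y+n^{-3}),\qquad E_Q|\psi|^3\le\|q\|_2\|\psi\|_6^3\le A.$$

Lemma 2.3 applies under $Q$, with $\delta\le An^{-1/2}$ and $t\delta\le A$. By Step 2 it gives

$$P(|L|\le D)\le e^{-nH_n}E_Qe^{tD}I\{|L|\le D\}\le An^{-1/2}e^{-nH_n}.$$

Finally, let $M(u)=\int_0^\infty e^{-uz-z^2/2}dz=\sqrt{2\pi}\,e^{u^2/2}(1-\Phi(u))$. The function $z\mapsto e^{-tz}I\{z>0\}$ has total variation at most $2$. The Berry-Esséen theorem for sums thus shows that

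$$e^{nH_n}P(L>0)=E_Qe^{-tL}I\{L>0\}=(2\pi)^{-1/2}M(tv)+O(n^{-1/2}).$$

Here $tv=x\{1+O(y+n^{-3})\}\ge x/2$ and $|M'(u)|\le\min(1,u^{-2})$. It follows that $M(tv)=M(x)+O(n^{-1/2})$. Substituting these estimates in (28), we arrive at

$$P(T_n>x)=e^{-nH_n}\big\{(2\pi)^{-1/2}M(x)+O(n^{-1/2})\big\}.\tag{29}$$

Since $M(x)\ge1/(1+x)$, statement (i) follows from (25) and (29). This completes the proof of Theorem 1.1. It also shows that (18) is equivalent to (i)–(iii). ∎

**Proof of Corollary 1.1.** If $\alpha\le1/6$, statement (i) shows that the ratios in (3) equal $1+O((1+x^3)/\sqrt n)$ for $0\le x\le cn^\alpha$. This gives (10), because the bounds are continuous in $x$ and $1-\Phi(x)\asymp(1+x)^{-1}e^{-x^2/2}$. In turn, (10) implies that the ratios tend to one when $x_n=o(n^\alpha)$, and that implies (ii). ∎

**Proof of Theorem 1.2.** We begin with necessity. Assume (18), and let $n=n_p$ and $N=N_p$. By (14),

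$$\|g\|_p\le n\|V_n(g)\|_p\le Ap^{1+\beta/2}.$$

Next, condition $V_n(h_2)$ on $X_1^1$ and the second sample, and use the lower bound in (15) conditionally on $X_1^1$. For $2\le s\le p$ we get

$$\frac psN^{1/s}\|h_2\|_{p,s}\le A\Big\|\sum_{j\le n}h_2(X_1^1,X_j^2)\Big\|_p\le An^2\|V_n(h_2)\|_p\le A_1p^2N^{3/2}.$$

Since $p^{\beta/p}\le2^\beta$, these two estimates are (11) for $k=1,2$. The first is equivalent to (4), because $1+\beta/2=(1+2\alpha)/(4\alpha)$. When $m=2$ we have $\|h-h_2\|_{p,s}\le2\|g\|_p$. So, given the first estimate, the second is equivalent to (12).

For sufficiency we need a moment inequality. Those of Giné, Latała and Zinn (2000) and Adamczak (2006) attach powers of $p$ to the mixed norms that are too large for our purpose. Fix an integer $N\ge1$ and put $w(r)=N^{1/r}/r$. All maxima below are over integers. We use repeatedly that

$$\big\|\max_{2\le r\le p}|f_r|\big\|_p\le p^{1/p}\max_r\|f_r\|_p\le2\max_r\|f_r\|_p.\tag{30}$$

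The first lemma rests on a stopping argument of Hoffmann-Jørgensen type; compare Klass and Nowicki (2000).

**Lemma 2.4.** *Let $Y_1,Y_2,\ldots$ be i.i.d. centered elements of a separable Banach space with norm $|\cdot|$, and let $S_j=Y_1+\cdots+Y_j$. For integers $2\le s\le p$, with $A$ absolute,*

$$\frac{\|S_{Np}\|_p}p\le A\Big\{\frac{\|S_{Ns}\|_s}s+\max_{s\le r\le p}w(r)\|Y_1\|_r\Big\}.$$

**Proof.** We may assume that $0<\|Y_1\|_p<\infty$. Let $u=8\|S_{Ns}\|_s$. Cut the sequence $(Y_i)$ into consecutive blocks, ending a block as soon as its sum has norm greater than $u$ or it has $Ns$ terms. The blocks are i.i.d. By Doob's inequality, a block has fewer than $Ns$ terms with probability at most $8^{-s}$.

Let $\zeta_i$ be $u$ plus the norm of the last term of the $i$th block. Every initial segment of that block has a sum of norm at most $\zeta_i$. For $r\ge s$,

$$\|\zeta_1\|_r\le u+(Ns)^{1/r}\|Y_1\|_r\le u+2N^{1/r}\|Y_1\|_r.$$

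Let $\nu$ be the number of blocks that meet $\{1,\ldots,Np\}$. Then $|S_{Np}|\le\zeta_1+\cdots+\zeta_\nu$. The event $\{\nu>j\}$ depends only on the first $j$ blocks, and on it fewer than $p/s$ of them have full length. So for $j\ge2p/s$,

$$P(\nu>j)\le2^j8^{-sj/2}\le2^{-sj}.$$

Put $K=[p/s]\ge p/(2s)$ and collect the $\zeta_i$ in consecutive groups of $K$. By independence,

$$\|S_{Np}\|_p\le\sum_{j\ge0}P(\nu>jK)^{1/p}\,\|\zeta_1+\cdots+\zeta_K\|_p.$$

For $j\ge4$ we have $P(\nu>jK)^{1/p}\le2^{-j/2}$. Now apply (16), noting that $p/K\ge s$. Rounding $r$ up to an integer there costs at most a factor $2$. ∎

**Lemma 2.5.** *If $f$ is a symmetric canonical kernel of degree $k$ and $p\ge2$ is an integer, then*

$$\|V_{Np}(f)\|_p\le A(k)\,N^{-k}\max_{p\ge s_1\ge\cdots\ge s_k\ge2}w(s_1)\cdots w(s_k)\,\|f\|_{s_1,\ldots,s_k},\tag{31}$$

*where $A(k)$ depends only on $k$.*

**Proof.** We may assume that $f\in L^p$. We may also assume that the underlying $\sigma$-field is countably generated, so that the mixed norm spaces are separable.

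Let $j\ge0$ and $p\ge s_1\ge\cdots\ge s_j\ge2$. Let $u(z;x_1,\ldots,x_j)$ be centered in $z$. Denote by $\|u\|_{[r]}$ the mixed norm in which $x_i$ has exponent $s_i$, $z$ has exponent $r$, and $z$ is placed so that the exponents remain in non-increasing order. Ties do not matter, by Fubini's theorem. We claim that

$$\frac1p\bigg\|\,\Big\|\sum_{i\le Np}u(X_i;\cdot)\Big\|_{s_1,\ldots,s_j}\bigg\|_p\le A(j)\max_{2\le r\le p}w(r)\|u\|_{[r]}.\tag{32}$$

For $j=0$ this is Lemma 2.4 with $s=2$, since $\|S_{2N}\|_2=\sqrt{2N}\|u\|_2$.

For $j\ge1$, apply Lemma 2.4 in the mixed norm space with $s=s_1$. The terms with $r\ge s_1$ already have the form required in (32). In the remaining term $\|S_{Ns_1}\|_{s_1}/s_1$, the sample and $x_1$ carry the same exponent, so we may integrate over the sample first. For fixed $x_1$, use (32) for the $j-1$ variables $x_2,\ldots,x_j$, with $s_1$ in place of $p$. Then integrate over $x_1$, using (30). The result is at most $2A(j-1)\max_{r\le s_1}w(r)\|u\|_{[r]}$. This proves (32) by induction.

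For $0\le j\le k$ define the random symmetric functions

$$u_j(x_1,\ldots,x_j)=\sum_{i_{j+1},\ldots,i_k\le Np}f(x_1,\ldots,x_j,X^{j+1}_{i_{j+1}},\ldots,X^k_{i_k})$$

and the numbers

$$\mu_j=\max_{p\ge s_1\ge\cdots\ge s_j\ge2}w(s_1)\cdots w(s_j)\,\big\|\,\|u_j\|_{s_1,\ldots,s_j}\big\|_p.$$

For $j<k$ we have $u_j=\sum_{i\le Np}u_{j+1}(\cdot,X_i^{j+1})$. Apply (32) conditionally on the samples $j+2,\ldots,k$, and then use (30) and the symmetry of $u_{j+1}$. This gives $\mu_j\le2A(j)\,p\,\mu_{j+1}$. Since $\mu_0=(Np)^k\|V_{Np}(f)\|_p$ and $u_k=f$, inequality (31) follows. ∎

Now assume (11) for all $k$, and take $N=N_p$ in (31). The number $k-1/2-\sum_i1/s_i$ is non-negative, and $s_1^\beta\le N$. Hence

$$N^{-k}w(s_1)\cdots w(s_k)\,\|h_k\|_{s_1,\ldots,s_k}\le AN^{-k+\sum1/s_i}\,N^{k-1/2-\sum1/s_i}=AN^{-1/2}.$$

Thus $\|V_{n_p}(h_k)\|_p\le Ap^{-\beta/2}$ for each $k$. By the Hoeffding decomposition of $h$, $V_n(h)$ is a sum of $2^m-1$ terms, each distributed as one of the $V_n(h_k)$. So (18) holds, and Theorem 1.2 is proved. ∎

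**Proof of Theorem 1.3.** Note that $1/\gamma_k=1+k\beta/2$. For any variable $Y$, the expectation $E\exp(a|Y|^{\gamma_k})$ is finite for some $a>0$ if and only if $\|Y\|_p=O(p^{1+k\beta/2})$. Under (13) we therefore have

$$\|h_k\|_{s_1,\ldots,s_k}\le\|h_k\|_{s_1}\le As_1^{1+k\beta/2}.$$

This implies (11), because $k-1/2-\sum_{i\ge2}1/s_i\ge k/2$ and $s_1^{\beta/s_1}\le2^\beta$.

We turn to optimality. For $k=1$, take $h$ proportional to $Y_1+\cdots+Y_m$ and apply the necessity part of Theorem 1.2. For $k\ge2$, let $X_i=(\varepsilon_i,Y_i)$, where the $\varepsilon_i$ are independent random signs, independent of the $Y_i$. Put

$$h(X_1,\ldots,X_m)=\frac1m\sum_{i=1}^m\varepsilon_i+\sum_{\substack{I\subset\{1,\ldots,m\}\\|I|=k}}\ \sum_{j\in I}Y_j\prod_{i\in I\setminus\{j\}}\varepsilon_i.$$

Then $h_1=\varepsilon/m$, $h_k(X_1,\ldots,X_k)=\sum_{j\le k}Y_j\prod_{i\le k,\,i\ne j}\varepsilon_i$, and the other projections vanish.

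Suppose that (i)–(iii) hold. Then so do (18) and (19). In (19) take $f_2=\cdots=f_k=\varepsilon$ and let the remaining $f_j$ equal $1$. A direct calculation gives

$$G(f_2,\ldots,f_m)(X_1)=mY_1+I\{k=2\}.$$

Hence $\|Y_1\|_p\le Ap^{1+k\beta/2}$ for all integers $p\ge2$, contrary to the assumption on $Y_1$. This completes the proof of Theorem 1.3. ∎
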